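# SIZE-FREE GRAPH LEARNING FROM ONE ASYNCHRONOUS AGENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Methods that infer a social graph from beliefs usually monitor every agent whose links are sought. We show that when agents fall silent at random, one agent is enough, however large the network. The observer reads that agent's posts and knows neither who else was active nor any likelihood. We consider adaptive social learning with discrete observations and nonsingular combination steps. For generic activity levels, the law of the posts determines the weighted directed network and every agent's activity level, even if the network is infinite. On bounded-degree networks, the neighborhood of any fixed radius is recovered from a number of samples that does not depend on the number of agents. For finite networks, we also treat arbitrary activity levels. Under synchronous operation, even the links among the monitored agent's own neighbors can be impossible to recover.

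**Index Terms:** Social learning, asynchronous networks, graph learning, latent agents, identifiability.

## 1. INTRODUCTION

In social learning, agents combine private observations with their neighbors' beliefs in order to select a hypothesis [1–3]. Cemri, Bordignon, Kayaalp, Shumovskaia and Sayed [4] let agents be absent at random, as users of a social platform are. They showed that the truth is still learned, and they extended graph learning from beliefs [5] to this setting. Their method uses the beliefs of all agents at all times, the mean log-likelihood ratios, and each agent's frequency of absence. An observer of a real platform has much less. It follows few accounts, sees them only when they post, and faces a network of effectively unbounded size.

The closest line of work is graph learning under partial observability [6]. It allows many latent agents, but recovers the links among the monitored ones. Hidden leaders can be reconstructed when their followers are measured [7], and knockout methods rely on controlled removal of nodes [8, 9]. For switched linear systems, the realization theory in [10] takes the switching as observed and determines a model up to a change of coordinates. Inference from a single node was studied in [11, 12], where [12] shows that the return times of a random walk do not determine the graph.

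In this work, we show that random absences act as knockout experiments whose outcomes can be read at one node, although the absences themselves are hidden. We obtain three results.

**i)** For generic activity levels, one agent's posts determine the entire finite or infinite network that influences it (Theorem 1). The weights need not be generic, and the graph may have any symmetries.

**ii)** Under bounded degrees, the network within a fixed distance of that agent is learned from $N$ time steps with failure probability at most $c_1e^{-c_2N}$. The constants do not depend on the network size (Theorem 2).

**iii)** For finite networks, the activity levels may be arbitrary, under conditions that hold for almost every combination matrix on every strongly connected graph (Theorem 3).

These results are information-theoretic. We do not estimate the constants or give an efficient algorithm. Continuous observations, and infinite networks with arbitrary activity levels, are not covered. The proofs borrow three general ideas: identifying a structure by counting maps into it [13], compactness under local convergence [14], and the synchronizing-word argument for deterministic labeled graphs [15].

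**Notation:** Random quantities are in bold. The symbol $e_k$ is the $k$-th unit *row* vector. A prime marks quantities of a second network.

## 2. PROBLEM SETUP

The set of agents $V$ is finite or countable. Agent $k$ gives weight $a_{\ell k}\ge0$ to agent $\ell$, with $\sum_\ell a_{\ell k}=1$ and finitely many nonzero terms. If $\ell\ne k$ and $a_{\ell k}>0$, there is an edge from $\ell$ to $k$, and $k$ is a *follower* of $\ell$. One agent $o$ is monitored. Agents with no path to $o$ cannot affect it, so we discard them. The finite set $V_r$ consists of the agents with a path of length at most $r$ to $o$.

At each time, agent $k$ is present with probability $q_k\in(0,1)$, its *activity level*. Presences are independent over agents and time, and independent of the observations. We use the first protocol of [4, Eq. (20)], in which a listener keeps for itself the weight of an absent neighbor. When $B$ is the set of absent agents, the transposed combination matrix $W_B$ is given by

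$$e_kW_B=e_k+\sum_{\ell\notin B}a_{\ell k}(e_\ell-e_k).\tag{1}$$

We write $W=W_\emptyset$. Note that $W_V=I$.

Let $\boldsymbol B_i$ be the absent set at time $i$. With step-size $\delta\in(0,1)$ and $\gamma=1-\delta$, adaptive social learning reads

$$\boldsymbol\psi_{k,i}(\theta)\propto L_k(\boldsymbol\xi_{k,i}|\theta)^\delta\boldsymbol\mu_{k,i-1}(\theta)^\gamma,\qquad \boldsymbol\mu_{k,i}(\theta)\propto\prod_\ell\boldsymbol\psi_{\ell,i}(\theta)^{[W_{\boldsymbol B_i}]_{k\ell}},$$

where the observations are i.i.d. over time. Fix two hypotheses. Let $\boldsymbol\lambda_{k,i}$ be their log-ratio under $\boldsymbol\psi_{k,i}$, and let $\boldsymbol x_{k,i}$ be $\delta$ times their log-likelihood ratio. Then $\boldsymbol\lambda_{i+1}=\gamma W_{\boldsymbol B_i}\boldsymbol\lambda_i+\boldsymbol x_{i+1}$. Only this recursion is used below. Bounded initial conditions are forgotten geometrically, so we work in steady state:

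$$\boldsymbol\lambda_i=\sum_{s\ge0}\gamma^sW_{\boldsymbol B_{i-1}}\cdots W_{\boldsymbol B_{i-s}}\boldsymbol x_{i-s}.\tag{2}$$

The observer sees $\boldsymbol\lambda_{o,i}$ when $o$ is present and a blank otherwise. We call this sequence the *feed*. Two networks are *isomorphic* if some bijection of their agents preserves the monitored agent, the weights and the activity levels.

**Assumption 1 (Nonsingular combination steps).** *For every $B$ and every nonzero finitely supported row vector $z$, we have $zW_B\ne0$.* ■

This holds if all $a_{kk}>1/2$, since $\|zW_B\|_1\ge\sum_k(2a_{kk}-1)|z_k|$. It also holds if the edge weights are algebraically independent over $\mathbb Q$, since each finite principal minor is an integer polynomial in them with constant term one. Taking $z=e_k-e_\ell$, with only $\ell$ or only $k,\ell$ present, we see that Assumption 1 implies

$$a_{\ell k}<1,\qquad a_{\ell k}+a_{k\ell}\ne1\qquad(k\ne\ell).\tag{3}$$

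**Assumption 2 (Discrete informative observations).** *Each $\boldsymbol x_{k,i}$ takes countably many values, and $\sup_k\mathbb E|\boldsymbol x_{k,i}|<\infty$. The probabilities $\mathbb P(z\boldsymbol x_i=c)$ are bounded away from one, uniformly over real $c$ and nonzero finitely supported $z$.* ■

Observations may be heterogeneous and correlated across agents. In a finite network, the last condition says only that $\boldsymbol x_i$ is not confined to an affine hyperplane. When we compare two networks, their observation laws may differ.

## 3. CANCELLATION OF BELIEFS

We first remove the unknown likelihoods from the problem. A *word* is a sequence $w=(B_0,\dots,B_{n-1})$ of absent sets. Put $W(w)=W_{B_{n-1}}\cdots W_{B_0}$ and $r_t=e_oW_{B_{t-1}}\cdots W_{B_0}$, with $r_0=e_o$. Define

$$J(w)=\{t:o\notin B_t\},\qquad Z(w)=\Big\{u\in\mathbb R^{J(w)}:\sum_tu_tr_t=0\Big\}.$$

Thus $J$ lists the posting times, and $Z$ lists the combinations of posts in which all earlier beliefs cancel.

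**Lemma 1 (Observable cancellations).** *Under Assumptions 1 and 2, the law of the feed determines $\delta$ and, for every $n$, the law of $(J(\boldsymbol w),Z(\boldsymbol w))$, where $\boldsymbol w=(\boldsymbol B_0,\dots,\boldsymbol B_{n-1})$.*

*Proof.* Lévy's theorem [16] states that an almost surely convergent sum of independent random variables has no atoms if the product of their largest atom masses is zero. Apply it to (2), conditionally on the absences. By Assumptions 1 and 2, $z\boldsymbol\lambda_0$ has no atoms for any finitely supported $z\ne0$.

Given $\boldsymbol w$, a linear combination of $\boldsymbol\lambda_{o,0},\dots,\boldsymbol\lambda_{o,n-1}$ equals $z\boldsymbol\lambda_0$ plus an independent discrete variable. Its law is therefore purely atomic if $z=0$, and has no atoms otherwise.

For $\boldsymbol\lambda_{o,1}-c\boldsymbol\lambda_{o,0}$ we get $z=\gamma e_oW_{B_0}-ce_o$. This vanishes exactly when $c=\gamma$ and all agents followed by $o$ are absent. Consecutive posts thus determine $\gamma$.

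For $\sum_{t\in J}u_t\gamma^{-t}\boldsymbol\lambda_{o,t}$ we get $z=\sum_tu_tr_t$. On the observable event $J(\boldsymbol w)=J$, its total atomic mass is

$$\mathbb P\big(J(\boldsymbol w)=J,\ u\in Z(\boldsymbol w)\big).$$

Compare two networks with the same feed law. In each, $Z(\boldsymbol w)$ depends only on the presences in $V_n$, so it takes finitely many values. Given a subspace $U$, choose $u\in U$ outside all of those values that do not contain $U$. This shows that $\mathbb P(J(\boldsymbol w)=J,\ U\subseteq Z(\boldsymbol w))$ agrees in the two networks. Downward induction on $\dim U$ gives the same conclusion for $U=Z(\boldsymbol w)$. ■

## 4. ASYNCHRONOUS CERTIFICATES

In this section, we construct activity patterns whose cancellations reveal a given subnetwork. A *script* is a word with at most one agent present at each time. We write each letter as the name of that agent, or call it *idle* if nobody is present.

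Scripts have a geometric description. Place the agents at the vectors $X(k)$ of a basis, called their *positions*. The letter $\ell$ moves every $k\ne\ell$ according to

$$X(k)\leftarrow(1-a_{\ell k})X(k)+a_{\ell k}X(\ell).\tag{4}$$

By (3), the positions remain a basis. Each letter $o$ posts the current $X(o)$, and $Z$ is the space of linear relations among the posted vectors.

Two scripts, possibly in different networks, *match* if they have the same length, the same $J$ and the same $Z$. Corresponding segments of matching scripts also match, because the positions form a basis at the start of each segment.

Call a finite set $C\ni o$ *connected* if each of its agents has a path to $o$ inside $C$. An *embedding* is an injection $\sigma:C\to V'$ that preserves the monitored agent and satisfies $a'_{\sigma\ell,\sigma k}=a_{\ell k}$ for all distinct $k,\ell\in C$. A script $\beta$ with letters in $C$ always matches its image $\sigma\beta$. We call $\beta$ a *certificate* for $C$ if:

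**i)** it uses every agent of $C$, and its posts span the positions of $C$;

**ii)** in every network satisfying Assumption 1, each matching script equals $\sigma\beta$ for some embedding $\sigma$.

**Lemma 2 (Existence of certificates).** *Under Assumption 1, every connected set $C$ has a certificate. If $\beta_1,\beta_2$ are certificates for $C$, then so are the concatenations $\beta_1\beta_2$ and $\beta_1\ell\beta_2$ for $\ell\in C$.*

*Proof.* Given matching scripts, identify the spans of their posts through the linear isomorphism that takes each post to its counterpart. Suppose that a segment is a certificate, matched through $\sigma$. Then

$$X(k)=X'(\sigma k),\qquad k\in C,\tag{5}$$

throughout that segment, including both ends. Indeed, the linear map $X(k)\mapsto X'(\sigma k)$ commutes with the moves and takes the segment's posts to their counterparts, and these posts span its domain.

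*Concatenation.* Let $\beta_1,\beta_2$ be matched through $\sigma,\tilde\sigma$. For $\beta_1\beta_2$, (5) gives $\tilde\sigma=\sigma$. For $\beta_1\ell\beta_2$, the position of $k$ after the middle letter combines the previous positions of $\sigma k$ and $\sigma\ell$. By (4) and (5), it also has a positive coefficient on the previous position of $\tilde\sigma k$. Hence

$$\tilde\sigma k\in\{\sigma k,\sigma\ell\}.\tag{6}$$

Taking $k=\ell$ and using injectivity gives $\tilde\sigma=\sigma$. If $\ell=o$, matching fixes the middle letter. Otherwise $\ell$ has a follower in $C$, whose move forces that letter to be $\sigma\ell$.

*Adding an agent.* The one-letter script $o$ certifies $\{o\}$. Let $\beta$ certify $C$, and let $h\notin C$ have a follower in $C$. Put $a_k=a_{hk}$, $b_k=a_{kh}$ and $m=|C|+2$. Consider

$$\beta_0\,h\,\beta_1\,h\cdots h\,\beta_{m+2},\tag{7}$$

where $\beta_1,\dots,\beta_m$ are the certificates $\beta$, $\beta\beta$ and $\beta k\beta$ for $k\in C$, and the other three blocks equal $\beta$.

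Any two consecutive blocks span the space $E$ of the positions of $C\cup\{h\}$. Call the letter before $\beta_j$ *junction $j$*. A matching script has blocks $\sigma_j\beta_j$ and some junction letters $h_j$. We determine these in three steps.

*Step 1: the embedding does not change at junctions $j\le m+1$.* Let $U$ be the span of the positions of $C$ during block $j$, and work modulo $U$. The positions of the agents outside $\sigma_jC$ form a basis of the quotient. During the block they are only multiplied by positive scalars, as is $X(h)$. Let $\mathcal K$ be the cone generated by this basis.

Just after junction $j+1$, a follower $k\in C$ of $h$ is at $a_kX(h)$ modulo $U$. By (5), this is a position in the second network, so by (4) it lies in $\mathcal K$. Thus $X(h)\in\mathcal K$ throughout block $j$.

Undoing junction $j$ now shows that the previous position of each $k\in C$ is

$$-\frac{a_k}{1-a_k}X(h)\in-\mathcal K\pmod U.$$

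Undoing it in the second network shows that this same vector has a positive coefficient on the new position of $\sigma_{j-1}k$. That agent must therefore belong to $\sigma_jC$. Hence $\sigma_{j-1}C=\sigma_jC$. Since the span of the positions of $C$ changes at the junction, $h_j$ is an agent outside this set.

Put $\pi=\sigma_{j-1}^{-1}\sigma_j$ and $a'_k=a'_{h_j,\sigma_jk}$. With positions taken just before the junction,

$$(1-a_k)X(k)+a_kX(h)=(1-a'_k)X(\pi k)+a'_kX'(h_j).\tag{8}$$

Expand both sides in the basis of the second network. If $\pi k\ne k$, then $a_k>0$ and $X(h)$ has a negative coefficient on $X(k)$. Some other agent $\tilde k$ is also moved by $\pi$, so $a_{\tilde k}>0$. Equation (8) for $\tilde k$ then has a negative coefficient on the left and none on the right. This contradiction shows that $\sigma_0=\dots=\sigma_{m+1}=:\sigma$.

*Step 2: the weights agree.* Just before each junction $j\le m+1$, (8) becomes

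$$a_k\big(X(h)-X(k)\big)=a'_k\big(X'(h_j)-X(k)\big).\tag{9}$$

In particular, $X'(h_j)\in E$. During block $j\le m$, the positions of $h_j$ and $h_{j+1}$ therefore both lie on the line $E/U$. Distinct agents outside $\sigma C$ are independent modulo $U$, so $h_1=\dots=h_{m+1}=:h'$. Put $b'_k=a'_{\sigma k,h'}$.

Completing the positions of $C$ by $X(h)$ or by $X'(h')$ gives two bases of $E$. Let $\eta$ be the determinant of the first divided by that of the second. By (9), $a'_k=\eta a_k$ for all $k$ just before each junction $1,\dots,m+1$. So $\eta$ has the same value at all these times. Computing its change across junction $j$ and block $j$ gives

$$\prod_{k\in C}\frac{1-a_k}{1-\eta a_k}\ \prod_{k\in C}\Big(\frac{1-b_k}{1-b'_k}\Big)^{n_k(\beta_j)}=1,\qquad 1\le j\le m,$$

where $n_k$ counts the occurrences of $k$. The blocks $\beta$ and $\beta\beta$ show that the first product is one. It is strictly increasing in $\eta$, so $\eta=1$. The blocks $\beta\beta$ and $\beta k\beta$ give $b'_k=b_k$.

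Setting $\sigma h=h'$ thus extends $\sigma$ to an embedding. By (9), $X(h)=X'(h')$, and this persists until the last junction.

*Step 3: the last junction.* As in (6), $\sigma_{m+2}k\in\{\sigma k,h'\}$. In the second case, $h'$ moves to $(1-a_k)X(k)+a_kX(h)$. This requires the letter $\sigma k$ and the equality $b_k=1-a_k$, contrary to (3). So $\sigma_{m+2}=\sigma$, and the move of a follower of $h$ forces $h_{m+2}=h'$.

Therefore (7) certifies $C\cup\{h\}$. Induction completes the proof. ■

## 5. LEARNING NETWORKS OF ANY SIZE

Lemma 2 concerns scripts, whereas in the actual process many agents may be present at once. We isolate the scripts by inclusion–exclusion.

Let $\beta$ be a certificate for $C$, of length $n$. Let $J$ be its posting times and $J^c$ its other times. For $I\subseteq J^c$, shorten the window by deleting the times in $J^c\setminus I$. In any network, let $P_I$ be the probability that a random word on this window has relation space $Z(\beta)$, given that $o$ is present exactly at the times inherited from $J$. Posts are indexed in their order of occurrence. By Lemma 1, the law of the feed determines

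$$\Delta_\beta=\sum_{I\subseteq J^c}(-1)^{|J^c\setminus I|}P_I.$$

**Lemma 3 (Counting embeddings).** *In any network satisfying Assumption 1, $\Delta_\beta$ is an integer polynomial in finitely many activity levels, and*

$$\Delta_\beta=\sum_\sigma\prod_{k\in C\setminus\{o\}}q_{\sigma k}^{\,n_k(\beta)}+\text{terms of degree greater than }|J^c|,\tag{10}$$

*where $\sigma$ ranges over the embeddings of $C$ into that network.*

*Proof.* Only presences in $V_n$ matter. Let $\boldsymbol S$ be the set of pairs $(k,t)$ with $k\in V_n\setminus\{o\}$ present at time $t$ of the full window. Let $f(S)$ indicate that the relation space is $Z(\beta)$. Deleting a time has the same effect as making everybody absent at that time. Hence $\Delta_\beta=\mathbb E\,g(\boldsymbol S)$, where

$$g(S)=\sum_{I\subseteq J^c}(-1)^{|J^c\setminus I|}f(S_I)$$

and $S_I$ omits the pairs at times in $J^c\setminus I$.

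If $S$ has no pair at some time in $J^c$, the terms cancel in pairs and $g(S)=0$. The probability of $S$ is an integer polynomial with lowest term $\prod_{(k,t)\in S}q_k$. Terms of degree at most $|J^c|$ therefore come only from sets with exactly one pair at each time in $J^c$ and no other pairs.

Such a set is a script. For $I\ne J^c$, the script $S_I$ has an idle letter, so it cannot match the certificate. Thus $g(S)=f(S)$, which equals one exactly for the scripts $\sigma\beta$. ■

A set $\mathcal Q\subset(0,1)$ is *generic* if its elements are algebraically independent over $\mathbb Q$. Almost every finite list of levels is generic. A single common level is generic with countably many exceptions.

**Theorem 1 (Identification of finite or infinite networks).** *Consider two networks that satisfy Assumptions 1 and 2 and have all their activity levels in the same generic set $\mathcal Q$. If their feeds have the same law, then they are isomorphic.*

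*Proof.* Fix $r$ and a certificate $\beta$ for $C=V_r$. Appending $\beta$ or $k\beta$ adds $n(\beta)$ or $n(\beta)+e_k$ to the vector of letter counts. These increments span $\mathbb R^C$, so finitely many hyperplanes cannot cover the attainable count vectors. By Lemma 2, we may therefore assume that all subset sums of the counts $n_k(\beta)$ are distinct.

The two networks have the same value of $\Delta_\beta$. Since $\mathcal Q$ is generic, the two expressions (10) agree as polynomials in the elements of $\mathcal Q$. The identity embedding contributes a monomial to the first expression. Some embedding $\sigma:V_r\to V'$ must contribute the same monomial to the second. Distinctness of the subset sums gives $q'_{\sigma k}=q_k$ for $k\ne o$, while $q_o$ is directly observable.

An embedding sends $V_r$ into $V'_r$. By symmetry these finite sets have equal size, so $\sigma$ is a bijection between them. For each $r$ there are finitely many such bijections, and each restricts to one for $r-1$. König's lemma gives a compatible sequence, and hence a bijection of the networks. Self-weights agree because each agent's weights sum to one. ■

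Allowing infinite networks is what makes a size-free guarantee possible. Fix $\alpha>0$, an integer $D$ and a finite generic set $\mathcal Q$. Let $\mathcal M$ be the class of models, of any size, with the following properties:

- Each agent follows at most $D$ others, each edge has weight at least $\alpha$, and $a_{kk}\ge1/2+\alpha$.
- All $q_k$ lie in $\mathcal Q$, and $\alpha\le\delta\le1-\alpha$.
- The $\boldsymbol x_{k,i}$ are independent across agents. Each takes at most $D$ values in $[-1/\alpha,1/\alpha]$ and has variance at least $\alpha$.

These models satisfy Assumptions 1 and 2, since no atom of $\boldsymbol x_{k,i}$ has mass above $1-\alpha^3/4$.

**Theorem 2 (Size-free learning).** *For every $r$ and $\varepsilon>0$, there is an estimator using $N$ consecutive time steps of the feed with the following property. For every model in $\mathcal M$, with probability at least $1-c_1e^{-c_2N}$, it returns the graph induced on $V_r$ and its activity levels exactly, and its edge weights within $\varepsilon$, up to relabeling the hidden agents. The constants $c_1,c_2>0$ depend only on $r,\varepsilon,\alpha,D,\mathcal Q$.*

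*Proof.* By a diagonal argument, every sequence in $\mathcal M$ has a subsequence along which the graph and activity levels on each $V_s$ are eventually constant after relabeling, while the weights, observation laws and step-sizes converge. The limit, possibly infinite, belongs to $\mathcal M$.

Encode the feed by the bounded variables $(\boldsymbol s_i,\boldsymbol s_i\boldsymbol\lambda_{o,i})$, where $\boldsymbol s_i$ indicates a post. Enumerate their joint moments, which determine the law of the feed. Keeping only $T$ terms of (2) changes $\boldsymbol\lambda_{o,i}$ by at most $(1-\alpha)^T/\alpha^2$, and the truncated variable depends only on $V_T$. Each moment therefore converges along the subsequences above.

Call two models *close* if their neighborhoods $V_r$ agree in the sense of the theorem. We claim that, for some $M$, any two models whose first $M$ moments differ by at most $1/M$ are close. Otherwise, take a violating pair for each $M$ and pass to a convergent subsequence. The two limits have the same feed law, so they are isomorphic by Theorem 1. The pairs are then eventually close, a contradiction.

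Choose finitely many models whose moment vectors form a $1/(4M)$-net for $\mathcal M$ in the maximum norm. The estimator returns the neighborhood of the model nearest to the empirical moments. If those are within $1/(4M)$ of the true moments, the selected model is within $3/(4M)$ and is close to the true one.

Finally, choose $T$ so that truncation changes each of the $M$ monomials by at most $1/(16M)$. The truncated monomials are bounded and are independent at time separations beyond a constant. Splitting time into residue classes and applying Hoeffding's inequality [17] gives the probability bound. ■

The estimator does not need exact arithmetic. Its finitely many moments are uniformly continuous in the posts and the activity levels. The guarantee therefore persists under small enough reading errors. It also persists when each $q_k$ is only close enough to a level in $\mathcal Q$, in which case that level is returned.

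## 6. ARBITRARY ACTIVITY LEVELS

We now remove the restriction on activity levels for finite networks. Simultaneous posts can no longer be discarded, and a different argument is needed.

**Assumption 3 (Regular finite network).** *The network is strongly connected, with $2\le K<\infty$ agents and positive self-weights. The vector $e_oW^{-1}$ has no zero entry.* ■

For any strongly connected combination matrix $A_0$, the matrix $(1-t)I+tA_0$ satisfies Assumptions 1 and 3 for all but finitely many $t\in(0,1/2)$. Indeed, entry $k$ of $e_oW^{-1}$ is rational in $t$, with lowest term $(-t)^j[A_0^j]_{ko}\ne0$, where $j$ is the distance from $k$ to $o$. It follows that algebraically independent edge weights on a strongly connected graph also satisfy Assumption 3.

For $\ell\in B$, column $\ell$ of $W_B$ vanishes off the diagonal. So $e_oW_B^{-1}$ vanishes on $B\setminus\{o\}$, and

$$e_oW_B^{-1}\ne e_oW^{-1}\qquad\text{if }B\ne\emptyset,\ o\notin B.\tag{11}$$

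Throughout this section, two networks satisfy Assumptions 1–3, have the same feed law, and meet one of these conditions:

**(a)** All self-weights of both networks exceed $1/2$.

**(b)** The edge weights of the first network are algebraically independent over $\mathbb Q$.

Let $S_\ell=W_{V\setminus\{\ell\}}$. Along a path $k=k_j\to\dots\to k_1\to o$, we have $e_oS_{k_1}^m\cdots S_{k_j}^m\to e_k$ as $m\to\infty$. Hence

$$\overline{\operatorname{conv}}\{e_oW(w):|w|\ge1\}=\operatorname{conv}\{e_1,\dots,e_K\}.\tag{12}$$

By (12) and invertibility, any word whose posted vectors $r_t$ do not span $\mathbb R^K$ can be extended to increase their rank. So some word $w_0$ has spanning posts, as does every word containing it. Thus $K$ is the largest value of $|J|-\dim Z$, and Lemma 1 gives $K=K'$.

A *state* $\omega$ is a choice of one of the two networks together with an invertible $K\times K$ matrix $X$ of positions. Put $\operatorname{sgn}(\omega)=1$ for the first network and $-1$ for the second. A forward move by $B$ replaces $X$ by $W_BX$. It emits $e_oX$ if $o\notin B$, and a blank otherwise. A backward move undoes a forward move and emits the same symbol. Either move has the probability $P(B)$ of that absent set in the state's own network.

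A string of symbols is *spanning* if its vectors span $\mathbb R^K$. Let $F_\tau(\omega)$ and $G_\tau(\omega)$ be the probabilities of emitting $\tau$ by forward and backward moves, respectively. For spanning $\tau$, both have finite support, because the network, the word and $\tau$ determine $X$.

A word emits a spanning $\tau$ from some $X$ exactly when it has the posting times and linear relations of $\tau$. Lemma 1 therefore gives $\sum_\omega\operatorname{sgn}(\omega)F_\tau(\omega)=0$. Cutting a string in two yields

$$\sum_\omega\operatorname{sgn}(\omega)G_\rho(\omega)F_\tau(\omega)=0\qquad\text{if }\rho\text{ or }\tau\text{ is spanning}.\tag{13}$$

**Lemma 4 (Extremality of full activity).** *There is a group homomorphism $\chi:\mathbb R^\times\to(\mathbb R,+)$ such that $\chi(\det W)=\chi(\det W')$ and, in each network, $\chi(\det W_B)$ is uniquely minimized at $B=\emptyset$.*

*Proof.* Run $w_0ww_0$ in one network. By (13), the other network has a run with the same symbols. At the start of each copy of $w_0$, the matrix $X'X^{-1}$ lies in a fixed finite set, because $w_0$ has spanning posts. The middle word $w'$ therefore has the same $(J,Z)$ as $w$, and $\det W'(w')/\det W(w)$ lies in a fixed finite set. Taking for $w$ long repetitions of one letter gives, for every homomorphism $\chi$,

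$$\min_B\chi(\det W_B)=\min_B\chi(\det W'_B).\tag{14}$$

*Case (a).* Take $\chi=\log|\cdot|$. For $0\le t\le1$, the matrix $R=W+t(W_B-W)$ is strictly diagonally dominant by rows. If $y$ is column $k$ of $R^{-1}$, the rows $\ell\ne k$ give $|y_\ell|<\|y\|_\infty$. Row $k$ then gives $y_k=\|y\|_\infty$. Hence, for $B\ne\emptyset$,

$$\frac{d}{dt}\log|\det R|=\sum_{\ell\in B}\sum_{k\ne\ell}a_{\ell k}\big([R^{-1}]_{kk}-[R^{-1}]_{\ell k}\big)>0.$$

Together with (14), this proves the claim.

*Case (b).* By algebraic independence, we may treat each $\det W_B$ as a polynomial in the edge weights. It has constant term one and linear part $-\sum_{\ell\notin B}\sum_{k\ne\ell}a_{\ell k}$. A directional derivative at zero is a homomorphism on the multiplicative group generated by these polynomials. Real-valued homomorphisms on subgroups extend to $\mathbb R^\times$, since $\mathbb R$ is divisible.

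For $T\subseteq V$, choose a direction in which $\sum_{k\ne\ell}a_{\ell k}$ has derivative $-1$ for $\ell\in T$ and $+1$ otherwise. The resulting homomorphism satisfies

$$\chi_T(\det W_B)=|B\triangle T|-|V\setminus T|,$$

which is uniquely minimized at $B=T$.

Let $\Gamma$ be the group generated by the determinants of both networks. By (14), the two lists of $2^K$ determinants have the same convex hull in $\Gamma\otimes\mathbb R$. The $\chi_T$ exhibit $2^K$ vertices, so each list contains each vertex once. Thus $\chi=\chi_\emptyset$ has a unique minimizer $B'$ in the second network. It remains to show that $B'=\emptyset$.

First, the vectors $e_oW^j$, $0\le j<K$, are independent. It suffices to find one choice of weights with this property. Time reversal of Markov chains turns it into independence of the columns $Y^je_o^\top$, for a stochastic matrix $Y$ with the transposed support. Let $Y$ move each $k\ne o$ toward $o$ along a spanning tree, with distinct probabilities $b_k\in(0,1)$, and stay put otherwise. The generating functions of $[Y^j]_{ko}$ are

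$$\frac1{1-t}\prod_{\ell\ne o\text{ on the path from }k}\frac{b_\ell t}{1-(1-b_\ell)t}.$$

They are independent, as one sees from their poles, starting at the leaves. A small perturbation restores all edges and preserves independence.

Now let $w$ be a long repetition of $\emptyset$. All but boundedly many letters of $w'$ equal $B'$, so $w'$ contains $K$ consecutive copies of $B'$. Hence $o\notin B'$ and the vectors $e_o(W'_{B'})^j$ span $\mathbb R^K$. These vectors vanish on $B'$, so $B'=\emptyset$. ■

Define the *volume* of a state as $e^{\chi(\det X)}$. By Lemma 4, there is $\kappa<1$ such that a backward move by $B\ne\emptyset$ produces at most $\kappa$ times the volume produced by $\emptyset$.

A real function $f$ on states is *tame* if its support has finitely many points above each positive volume. It is *null* if $\sum fG_\rho=0$ for every spanning $\rho$. Two states belong to the same *class* if

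$$e_oW^jX=e_o\tilde W^j\tilde X\ \text{ for all }j\in\mathbb Z,\qquad X^{-1}W^mX=\tilde X^{-1}\tilde W^m\tilde X\ \text{ for some }m\ge1,$$

where $W$ and $\tilde W$ come from their respective networks. This is an equivalence relation.

**Lemma 5 (Separation of classes).** *If $f$ is tame and null, then its restriction $f1_{\mathcal C}$ to any class $\mathcal C$ is null.*

*Proof.* Choose a state in $\mathcal C$, and put $H=X^{-1}W^{-1}X$ and $v_j=e_oXH^j$. Let $\Sigma$ be the backward move by $\emptyset$. The map $\phi(\omega)=\Sigma(\omega)H^{-1}$ is a volume-preserving bijection of the states.

Consider a backward path emitting $v_1,v_2,\dots$, and suppose it has $2K$ consecutive empty letters. The symbols of its continuation by empty letters differ from $(v_j)$ by a sequence that obeys a linear recurrence of order $2K$. This difference has $2K$ consecutive zeros, so it vanishes. By (11), all later letters of the path are then empty. Consequently, if a path has $d$ nonempty letters, they occur within its first $2Kd$ steps.

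Take an infinite such path, starting at $\omega\in\operatorname{supp}f$, with $d<\infty$. For large $n$ it is at $\Sigma^n\zeta$ for a fixed state $\zeta$, its *target*. The volume of $\zeta$ is at most $\kappa^d$ times that of $\omega$. Give the path the weight $f(\omega)\prod_jP(B_j)/P(\emptyset)$, and let $g(\zeta)$ be the total weight of paths with target $\zeta$. Only finitely many paths have targets above a given positive volume, so $g$ is well defined and tame.

The recurrence also runs backward, so every target satisfies the first condition for membership in $\mathcal C$. It therefore lies in $\mathcal C$ exactly when it is periodic under $\phi$.

Fix a spanning $\rho$, and test $f$ against the string $(v_1,\dots,v_n,\rho H^n)$. After $n$ steps, a contributing path is in $(\operatorname{supp}G_\rho)H^n$. Comparing volumes bounds its number of nonempty letters independently of $n$. For large $n$, its first $n$ steps thus begin one of the infinite paths above, and

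$$0=\sum_\zeta g(\zeta)\,P_\zeta(\emptyset)^n\,G_\rho(\phi^n\zeta),$$

where $P_\zeta$ refers to the network of $\zeta$. Since $\phi$ preserves volume, only a fixed finite set of targets contributes.

Take $n=j!$ with $j$ large. Periodic targets are then fixed by $\phi^n$, and the others have left $\operatorname{supp}G_\rho$ for good. We obtain $bP(\emptyset)^n+b'P'(\emptyset)^n=0$, where $b,b'$ are the two networks' contributions to $\sum g1_{\mathcal C}G_\rho$. If the two probabilities are equal, then $b+b'=0$. Otherwise $b=b'=0$. Hence $g_{\mathcal C}:=g1_{\mathcal C}$ is null.

Let $v$ be the largest volume in $\operatorname{supp}f$. Above volume $\kappa v$, only paths with $d=0$ contribute, so $g_{\mathcal C}=f1_{\mathcal C}$ there. Subtract $g_{\mathcal C}$ from $f$ for each of the finitely many classes that meet $\operatorname{supp}f$ above $\kappa v$. The remainder is tame and null, with volumes at most $\kappa v$.

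Repeat this procedure. The remainder eventually vanishes on any given finite set, and each subtracted function is null and supported on one class. Thus $\sum f1_{\mathcal C}G_\rho=0$ for every spanning $\rho$. ■

**Theorem 3 (Identification at arbitrary activity levels).** *Consider two networks that satisfy Assumptions 1–3 and either (a) or (b), with arbitrary activity levels in $(0,1)$. If their feeds have the same law, then they are isomorphic.*

*Proof.* *Classes may be treated as observed.* Label each forward move by its symbol and by the class of the state it reaches. For a string $\mathsf e$ of labels, let $F_{\mathsf e}(\omega)$ be its probability from $\omega$.

For a symbol $v$, put $M_vf(\omega)=\sum_BP(B)f(W_B\omega)$, where the sum is over the moves from $\omega$ that emit $v$. This operator preserves finite support. It also preserves null functions, since $\sum(M_vf)G_\rho=\sum fG_{v\rho}$. By (13) and Lemma 5,

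$$\operatorname{sgn}\cdot M_{v_1}1_{\mathcal C_1}\cdots M_{v_n}1_{\mathcal C_n}F_\tau$$

is null for every spanning $\tau$. Sum over the spanning $\tau$ that have no proper spanning prefix. Their probabilities add to one, because $w_0$ eventually occurs. For spanning $\rho$, the function $m=G_\rho$ therefore satisfies

$$\sum_\omega\operatorname{sgn}(\omega)m(\omega)F_{\mathsf e}(\omega)=0\qquad\text{for all }\mathsf e.\tag{15}$$

*A state and a label determine the move.* The symbol tells whether $o\in B$. The class gives $e_oW^jW_B$ for every $j\ge0$. If $\ell$ is at distance $j+1$ from $o$, entry $\ell$ of this vector is positive exactly when $\ell\notin B$.

Choose a nonzero, nonnegative, finitely supported solution $m$ of (15) with the smallest support. Its support meets both networks. Pushing $m$ forward along a label string, with the probabilities of the moves, gives zero or another solution. Each state has at most one successor along that string. By minimality, all states in $\operatorname{supp}m$ can therefore produce exactly the same label strings.

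*The weights agree.* A class determines row $o$ of the position matrix. By (12), two states with the same label strings have the same simplex of rows, and hence the same set of rows. A post in the first step shows that their rows $o$ agree. After relabeling the hidden agents, we may assume $X'=X$.

Apply $S_\ell$ to the first state, and the move $B'$ with the same label to the second. The successors again have the same label strings, so $W'_{B'}$ is a row permutation of $S_\ell$. For $k\ne\ell$, column $k$ of $S_\ell$ is nonzero only in row $k$. Since $W'_{B'}$ has a positive diagonal, the permutation is trivial. As $\ell$ has a follower, $\ell\notin B'$, and so $a'_{\ell k}=a_{\ell k}$ for every $k\ne\ell$.

*The activity levels agree.* After relabeling, all states in $\operatorname{supp}m$ have the same weights and positions. Their label strings correspond to words in the same one-to-one way. Equation (15) then equates two finite mixtures of i.i.d. absence processes, one built from relabelings of $q$ and the other from relabelings of $q'$. By the law of large numbers, one of the former equals one of the latter. This gives the isomorphism. ■

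## 7. EXAMPLES

To illustrate the mechanism, take two agents $o,h$, with $a=a_{ho}>0$ and $b=a_{oh}$. In the script $o\,h\,o\,h\,o$, the two displacements of $o$ have ratio $(1-a)(1-b)$. Repeating the middle post changes the ratio to $(1-a)(1-b)^2$. Each ratio appears as an atom in a combination of posts, and together they give $a$ and $b$. The certificates (7) carry this comparison to agents at any depth.

To see that asynchrony is necessary, join $o$ to each of $K-1$ other agents by weight $b$ in both directions. Place any symmetric weighted graph on the other agents, keeping all self-weights above $1/2$. A related construction for random walks appears in [12].

If everybody is always present, the pair $(\boldsymbol\lambda_{o,i},\sum_{k\ne o}\boldsymbol\lambda_{k,i})$ obeys a closed recursion that does not involve the hidden graph. All hidden graphs, from the empty graph to the complete one, then produce the same feed, sample path by sample path. Theorem 2 would thus fail under synchronous operation already for $r=1$.

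These networks satisfy Assumption 3. The vector $e_oW^{-1}$ has a common entry $y$ at the hidden agents and an entry $y_o$ at $o$, with $by_o+(1-b)y=0$, so neither vanishes. Under Assumption 2, Theorem 3 therefore distinguishes all non-isomorphic hidden graphs for any absence probabilities in $(0,1)$, however small.

## 8. REFERENCES

[1] A. Jadbabaie, P. Molavi, A. Sandroni, and A. Tahbaz-Salehi, "Non-Bayesian social learning," *Games and Economic Behavior*, vol. 76, pp. 210–225, 2012.

[2] A. Lalitha, T. Javidi, and A. D. Sarwate, "Social learning and distributed hypothesis testing," *IEEE Trans. Information Theory*, vol. 64, pp. 6161–6179, 2018.

[3] V. Bordignon, V. Matta, and A. H. Sayed, "Adaptive social learning," *IEEE Trans. Information Theory*, vol. 67, pp. 6053–6081, 2021.

[4] M. Cemri, V. Bordignon, M. Kayaalp, V. Shumovskaia, and A. H. Sayed, "Asynchronous social learning," in *Proc. IEEE ICASSP*, 2023.

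[5] V. Shumovskaia, K. Ntemos, S. Vlaski, and A. H. Sayed, "Online graph learning from social interactions," in *Proc. Asilomar Conference on Signals, Systems, and Computers*, 2021, pp. 1263–1267.

[6] V. Matta, A. Santos, and A. H. Sayed, "Graph learning under partial observability," *Proceedings of the IEEE*, vol. 108, 2020.

[7] M. Tyloo, "Network reconstruction in consensus algorithms with hidden agents," arXiv:2604.05709, 2026.

[8] M. Nabi-Abdolyousefi and M. Mesbahi, "Network identification via node knockout," *IEEE Trans. Automatic Control*, vol. 57, 2012.

[9] S. Shahrampour and V. M. Preciado, "Reconstruction of directed networks from consensus dynamics," arXiv:1303.3250, 2013.

[10] E. Rouphael, M. Mejari, M. Petreczky, and L. Belkoura, "Minimal covariance realization and system identification algorithm for a class of stochastic linear switched systems with i.i.d. switching," arXiv:2403.14259, 2024.

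[11] I. Benjamini and L. Lovász, "Global information from local observation," in *Proc. IEEE FOCS*, 2002, pp. 701–710.

[12] I. Benjamini, G. Kozma, L. Lovász, D. Romik, and G. Tardos, "Waiting for a bat to fly by (in polynomial time)," arXiv:math/0310435, 2003.

[13] L. Lovász, "Operations with structures," *Acta Math. Acad. Sci. Hungar.*, vol. 18, pp. 321–328, 1967.

[14] I. Benjamini and O. Schramm, "Recurrence of distributional limits of finite planar graphs," *Electronic Journal of Probability*, vol. 6, 2001.

[15] D. Lind and B. Marcus, *An Introduction to Symbolic Dynamics and Coding*. Cambridge University Press, 1995.

[16] P. Lévy, "Sur les séries dont les termes sont des variables éventuelles indépendantes," *Studia Mathematica*, vol. 3, pp. 119–155, 1931.

[17] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. American Statistical Association*, vol. 58, pp. 13–30, 1963.
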